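# ADAPTIVE LOCATION ESTIMATES WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

The centre of a symmetric density can be estimated as accurately, in large samples, when the shape is unknown as when it is known. This paper asks which other classes of shapes on the line have that property. For a regular family with compact convex parameter set, the least worst-case excess variance over all definitions of location is found exactly. For a class that is convex in the densities or in their square roots, adaptation requires $\int (f^{1/2})'g^{1/2}=0$ for every two members. Under continuity of the centre, positivity and tail conditions, this identity is also sufficient. Every density with finite Fisher information lies in a class satisfying the identity, obtained by fixing the Fourier phase of its square root. One location functional, Hellinger differentiable at every density, is minimax robust throughout that class. If the transform vanishes only on a null set, the class is maximal, and it is convex only in the symmetric case. If the phase is smooth, one estimator attains the reciprocal of Fisher information at every positive member whose score grows at most polynomially.

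*Key words and phrases.* Adaptive estimation, asymmetric densities, location functionals, minimax robustness, Hellinger metric, Fourier phase, holonomy.

**1. Introduction.** Stein (1956) observed that the information bound for the centre of a symmetric density does not increase when the shape is unknown. Beran (1974) and Stone (1975), among others, constructed estimators attaining the bound, and Beran (1978) gave one that is also robust in the Hellinger metric. Bickel (1982) placed these results in a general theory, whose main sufficient condition is designed for models convex in the unknown density. Symmetry has remained the standard assumption. Fortunati (2026) gives a recent account; Compton and Valiant (2025) and Wang and Gao (2026) treat finite samples.

Without symmetry, location must first be defined, as Bickel and Lehmann (1975) emphasized. Beran (1977) showed how to do this optimally for one given smooth shape $f$, symmetric or not. His functional is Hellinger differentiable everywhere, has the least possible sensitivity at $f$, and has information bound $1/I(f)$ there. It depends on $f$, however. Thus robustness and full efficiency are available for one arbitrary shape, or for all symmetric shapes at once. For which classes of shapes are they available simultaneously?

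The closest earlier work concerns orthogonal parameters. Cox and Reid (1987) noted that orthogonality to a single parameter can be arranged, whereas orthogonality to several requires integrability conditions. Jones and Anaya-Izquierdo (2011) found orthogonality relations in certain skew parametric families.

We show that the symmetric class is one of a large family. Fix the phase, modulo $\pi$, of the Fourier transform of $f^{1/2}$, and leave its modulus unknown. Symmetry about zero is the case of zero phase, and every density with finite information belongs to some such class. A single functional is minimax robust on the whole class (Theorem 4). For smooth phase, and under a positivity and tail condition, a single estimator is as efficient as if the shape were known (Theorem 5). When the transform is nonzero almost everywhere, the class is maximal, and it is convex only if it consists of symmetric densities (Theorem 3).

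We also identify what prevents adaptation. A shape that is deformed around a loop, always orthogonally to the direction of translation, generally returns displaced. This displacement forces a loss of efficiency under every definition of location. In regular compact families it determines the minimax loss exactly (Theorem 1). In classes convex in the densities or in their roots, adaptation forces an identity between pairs of members (Theorem 2). Under the side conditions of Corollary 1, that identity is necessary and sufficient.

Several ideas are borrowed. The displacement is the holonomy used by Shapere and Wilczek (1989) for deformable bodies. The skew form $\int a'b$ that governs it appears in Gardner (1971), and our classes are Legendrian in the sense of contact geometry (Arnold (1989), Appendix 4). The duality in Theorem 1(ii) follows the pattern of Contreras et al. (1998). Theorem 4 is in the spirit of Aversa, Laczkovich and Preiss (1985). Section 5 uses Le Cam's discretized one-step method, with sample splitting as in Schick (1986).

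Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of real $L_2$, and put $(\tau_t a)(x)=a(x-t)$. Let $H^1$ consist of the absolutely continuous $a\in L_2$ with $a'\in L_2$. We identify a density $f$ with its *root* $u=f^{1/2}$, so that Hellinger distance is $L_2$ distance. Let $\mathscr F$ be the set of densities with $u\in H^1$. Their Fisher information is $I(f)=4\|u'\|^2$.

A *class* is a nonempty set $\mathscr S\subset\mathscr F$. It generates the model $\mathscr M=\{\tau_\theta f:f\in\mathscr S,\ \theta\in R\}$, from one member of which $X_1,\dots,X_n$ are drawn independently. A *centre* is a real function $T$ on $\mathscr M$ with $T(\tau_tg)=T(g)+t$. A *location functional* is such a function on all densities. It is *differentiable* at $u$, with derivative $\rho\in L_2$, if
$$T(v)=T(u)+\langle\rho,v-u\rangle+o(\|v-u\|)$$
as the root $v$ tends to $u$. Following Theorem 5 of Beran (1977), we call $T$ *minimax robust* at $u\in\mathscr F$ if its derivative there is
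$$\rho_u=-u'/\|u'\|^2. \tag{1.1}$$

An estimator $\hat T_n$ of a centre is *regular* at $g\in\mathscr M$ if the law of $n^{1/2}[\hat T_n-T(g_n)]$ under $g_n$ has the same weak limit for all sequences $g_n\in\mathscr M$ such that $n^{1/2}(g_n^{1/2}-g^{1/2})$ converges in $L_2$. It is *adaptive* if it is regular with limit $N(0,1/I(g))$ at every $g\in\mathscr M$.

**2. The drift of a loop.** Say that a centre $T$ has *spread* $\sigma$ at $g$ in either of two cases:

- $T$ has an estimator regular at $g$ whose limit law has variance $\sigma^2$.
- $T$ extends to a location functional having at $g$ a derivative of norm $2\sigma$.

Both adaptation and minimax robustness give $\sigma^2=1/I(g)$. No other smoothness of $T$ is assumed.

LEMMA 1. *Suppose that $v_s\in\mathscr M$ for $s$ near $0$, that $v_s$ has $L_2$ derivative $\dot v_0$ at $0$, and that $T$ has spread $\sigma$ at $v_0$. Then*
$$\limsup_{s\to0}|T(v_s)-T(v_0)|/|s|\le2\sigma\|\dot v_0\|. \tag{2.1}$$

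PROOF. Only the case of an estimator needs proof. Take $s_j\to0$, all of one sign, along which the upper limit is approached. Fix $h>0$. After thinning, choose increasing integers $n_j$ with $n_j^{1/2}|s_j|\to h$.

Since roots are nonnegative and the path is two-sided, $\dot v_0$ vanishes where $v_0$ does. Local asymptotic normality therefore holds. Along a subsequence, $n_j^{1/2}[\hat T_{n_j}-T(v_0)]$ and the likelihood ratio of $v_{s_j}$ to $v_0$ converge jointly in law, under $v_0$, to a pair $(S,Y)$ with
$$EY=1,\qquad\operatorname{Var}Y=\exp(4h^2\|\dot v_0\|^2)-1.$$
By Le Cam's third lemma (van der Vaart (1998), Theorem 6.6), the first variable has under $v_{s_j}$ a limit law with mean $E(SY)$. Regularity now gives
$$n_j^{1/2}[T(v_{s_j})-T(v_0)]\to E(SY)-ES.$$
Hence the upper limit is at most $\sigma(\operatorname{Var}Y)^{1/2}/h$. Let $h\to0$. ∎

A *path* is a piecewise $C^1$ curve $u_s$, $0\le s\le1$, in $H^1$ whose points belong to $\mathscr S$. It is a *loop* if $u_1=u_0$. For a direction $a$ at $u$, put
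$$\alpha(a)=\langle a,u'\rangle/\|u'\|^2,\qquad\ell(a)=2\|a-\alpha(a)u'\|.$$
The *drift* of a path is $D=\int\alpha(\dot u_s)\,ds$, and its *length* is $L=\int\ell(\dot u_s)\,ds$. If $v_s=\tau_{\theta(s)}u_s$, then $\dot v_s=\tau_{\theta(s)}(\dot u_s-\dot\theta u_s')$, so that
$$4\|\dot v_s\|^2=\ell^2+I(\dot\theta-\alpha)^2. \tag{2.2}$$
Thus $D$ is the translation that accumulates when the shape follows the path and the density moves as little as possible.

THEOREM 1. (i) *Suppose that a centre $T$ has, at every $g\in\mathscr M$, a spread with $\sigma^2\le1/I(g)+\kappa^2$, where $\kappa\ge0$. Then every path satisfies*
$$|T(u_1)-T(u_0)+D|\le\kappa L. \tag{2.3}$$
*In particular, $|D|\le\kappa L$ for every loop.*

(ii) *Let $\mathscr S=\{u_\eta:\eta\in H\}$, where $H\subset R^k$ is compact and convex with nonempty interior. Suppose that, on a neighbourhood of $H$, the roots $u_\eta$ depend on $\eta$ in a $C^1$ manner in $H^1$, and that $(\theta,\eta)\mapsto\tau_\theta u_\eta$ is one-to-one with linearly independent partial derivatives. Let $\kappa_0$ be the supremum of $|D|/L$ over nonconstant loops in $H$. Then*
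$$\inf\ \sup_{g\in\mathscr M}\,[\sigma^2(g)-1/I(g)]=\kappa_0^2, \tag{2.4}$$
*where the infimum is over all centres and all estimators of them regular throughout $\mathscr M$, and $\sigma^2(g)$ is the variance of the limit law. Some centre has an adaptive estimator if and only if $\kappa_0=0$.*

PROOF. (i) We may assume $\kappa>0$. Reparametrize the path so that it is $C^1$ with zero velocity at its ends, and continue it as a constant beyond them. Put $z=\ell/(I\kappa)$ and choose $\theta(s)$ with $\dot\theta=\alpha+z$. By (2.1) and (2.2), the Dini derivatives of $s\mapsto T(v_s)$ are everywhere bounded in absolute value by the continuous function
$$(I^{-1}+\kappa^2)^{1/2}(\ell^2+Iz^2)^{1/2}=z+\kappa\ell.$$
Consequently
$$T(u_1)-T(u_0)+\int(\alpha+z)=T(v_1)-T(v_0)\le\int(z+\kappa\ell).$$
This is one half of (2.3). Reversing the path gives the other.

(ii) Part (i) gives the lower bound in (2.4) and the necessity of $\kappa_0=0$.

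For a $C^1$ function $c$, formula (2.2) shows that the centre $\theta-c(\eta)$ has information bound
$$I^{-1}+\sup_{\dot\eta\ne0}\,[(\alpha-dc)(\dot\eta)/\ell(\dot\eta)]^2. \tag{2.5}$$
In an identifiable regular parametric model on a Euclidean sample space, this bound is attained everywhere by a regular estimator (Bickel et al. (1993), Section 2.5). Compactness of $H$ ensures that the sequences in our definition of regularity come from the usual local parameter sequences.

It remains to choose $c$. Fix an interior point $\eta_0$, and let $c(\eta)$ be the infimum of $D+\kappa_0L$ over paths in $H$ from $\eta_0$ to $\eta$. It is finite, because closing the path by a fixed return path gives a nonnegative total. The increment of $c$ along any segment is at most the value of $D+\kappa_0L$ for that segment. Hence $c$ is Lipschitz, and $|dc-\alpha|\le\kappa_0\ell$ almost everywhere.

If $\kappa_0=0$, then $c$ is $C^1$ on $H$ and (2.5) equals $1/I$. Otherwise, compose $c$ with a slight contraction towards $\eta_0$ and mollify. Since $\alpha$ and $\ell$ are uniformly continuous and $\ell$ is uniformly nondegenerate, this gives, for any $\kappa>\kappa_0$, a smooth function with $|dc-\alpha|\le\kappa\ell$ on $H$. ∎

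REMARKS. Taking $\kappa=0$ in (2.3) shows that on a path-connected class at most one centre, up to an additive constant, can be estimated adaptively.

Consider a two-parameter family that is $C^2$ in $H^1$, with partial derivatives $a$ and $b$. By Green's theorem, the drift around a rectangle is the integral over it of
$$\Omega=\partial_1\alpha(b)-\partial_2\alpha(a)=2\|u'\|^{-2}\big[\langle a',b\rangle-\alpha(b)\langle a',u'\rangle+\alpha(a)\langle b',u'\rangle\big]. \tag{2.6}$$
Adaptation therefore requires $\Omega\equiv0$.

For gamma densities with scale $\beta$ and index $k>2$, one finds
$$\alpha=-(k-2)\,d\beta-\beta\,\frac{k-2}{k-1}\,dk,\qquad\Omega=\frac1{k-1}.$$
So no definition of location can be estimated adaptively in the three-parameter gamma model. Nor is any location functional minimax robust at all of these shapes.

**3. Aligned classes.** From now on the members of $\mathscr S$ have centre zero, and the parameter is $\theta$ in $\tau_\theta f$. Call $\mathscr S$ *convex* if it is closed under mixing of densities. Call it *root-convex* if, along with roots $u$ and $w$, it contains the root proportional to $(1-s)u+sw$ for $0<s<1$.

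DEFINITION. A class is *aligned* if $\langle u',w\rangle=0$ for all roots $u,w$ in it.

Alignment says that $t=0$ is a stationary point of the Hellinger distance $\|\tau_tu-w\|$.

THEOREM 2. *Suppose that $\mathscr S$ is convex or root-convex and that no member is a nonzero translate of another. If $\theta$ has an adaptive estimator, or extends to a location functional minimax robust at every member, then $\mathscr S$ is aligned.*

PROOF. Let $u_s\in\mathscr S$ be differentiable in $L_2$ at an interior point $s_0$. Lemma 1, applied to $\tau_{c(s-s_0)}u_s$, gives $c^2\|u'\|^2\le\|\dot u-cu'\|^2$ at $s_0$ for every real $c$. This yields Stein's condition $\langle\dot u,u'\rangle=0$.

Along the normalized root segment from $u$ to $w$, the quantity $\langle\dot u_s,u_s'\rangle$ is a positive multiple of
$$\langle w-u,(1-s)u'+sw'\rangle=\langle u',w\rangle.$$
This settles the root-convex case.

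In the convex case let $f=u^2$, $g=w^2$, $f_s=(1-s)f+sg$ and $J=f'g-fg'$. The root $u_s$ of $f_s$ is differentiable for $0<s<1$, and
$$4\langle\dot u_s,u_s'\rangle=\int(g-f)f_s'/f_s=\int[(g-f)'+J/f_s]=\int J/f_s.$$
Where $fg>0$, we have
$$\frac1\pi\int_0^1\frac{ds}{[s(1-s)]^{1/2}f_s}=(fg)^{-1/2},\qquad J(fg)^{-1/2}=2(u'w-uw').$$
Both $J$ and $u'w-uw'$ vanish almost everywhere on $\{fg=0\}$, and $u'w-uw'$ is integrable. Fubini's theorem gives
$$\langle u',w\rangle=\frac1\pi\int_0^1\frac{\langle\dot u_s,u_s'\rangle}{[s(1-s)]^{1/2}}\,ds=0.\qquad∎$$

The converse will need continuity of the centre, which any robust functional has:

(C) If $f_n,f\in\mathscr S$ and $\tau_{t_n}f_n\to f$ in the Hellinger metric, then $t_n\to0$.

We now construct an aligned class through an arbitrary $f_*\in\mathscr F$, with root $u_*$. Write $\hat a(\xi)=\int a(x)e^{-i\xi x}dx$. Let $\zeta=\hat u_*/|\hat u_*|$, with $\zeta=1$ where $\hat u_*=0$, and put
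$$V=\{a\in L_2:\hat a/\zeta\text{ is real a.e.}\},\qquad\mathscr S(f_*)=\{f\in\mathscr F:f^{1/2}\in V\}. \tag{3.1}$$
We call $\mathscr S(f_*)$ the *phase class* of $f_*$. The space $V$ is the image of the even functions under a unitary map that commutes with translations. The class contains every root proportional to a nonzero finite sum, with nonnegative coefficients, of the functions
$$p_s=\tau_su_*+\tau_{-s}u_*,\qquad s\ge0.$$
Let $a_s=p_s-\langle p_s,u_*\rangle u_*$. This is the direction in which the root segment from $u_*$ towards $p_s$ starts.

THEOREM 3. (i) *The phase class contains $f_*$, is root-convex and aligned, and satisfies* (C).

*Suppose further that $\hat u_*\ne0$ almost everywhere. Then:*

(ii) *The $p_s$ span a dense subspace of $V$. Every aligned class containing the roots $p_s/\|p_s\|$ is contained in $\mathscr S(f_*)$. In particular, $\mathscr S(f_*)$ is a maximal aligned class.*

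(iii) *Let $b\in H^1$ lie outside $V+Ru_*'$. There is an $s$ with the following property: on a $C^2$ two-parameter family whose partial derivatives at $u_*$ are $a_s$ and $b$, no centre has an adaptive estimator.*

(iv) *The phase class is convex if and only if $f_*$ is symmetric about some point.*

PROOF. (i) The first two assertions are clear. For $a\in V\cap H^1$ and $w\in V$,
$$2\pi\langle a',w\rangle=i\int\xi\,\hat a\,\overline{\hat w}\,d\xi.$$
The left side is real and the right side is purely imaginary. Thus $a'\perp V$, which gives alignment.

For any root $v$, the squared distance from $\tau_{-t}v$ to $V$ is
$$\frac1{2\pi}\int[\operatorname{Im}(e^{i\xi t}\hat v/\zeta)]^2d\xi=\frac12-\frac1{4\pi}\operatorname{Re}\int(\hat v/\zeta)^2e^{2i\xi t}d\xi. \tag{3.2}$$
It is continuous in $t$ and tends to $1/2$ as $|t|\to\infty$. Hence, if $w_n\in V$ and $\tau_{t_n}w_n\to v$, the $t_n$ are bounded and each limit point $t$ has $\tau_{-t}v\in V$. When $v\in V$, the expression (3.2) equals $(2\pi)^{-1}\int|\hat v|^2\sin^2(\xi t)\,d\xi$, which vanishes only at $t=0$. This proves (C).

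(ii) We have $\hat p_s=2\cos(s\xi)\hat u_*$. If $w\in V$ is orthogonal to every $p_s$, the even integrable function $\hat u_*\overline{\hat w}$ has zero cosine transform. So $w=0$, and the span is dense.

Next let $w\in L_2$ be orthogonal to every $p_s'$. Then the even integrable function $\xi\operatorname{Im}(\hat u_*\overline{\hat w})$ has zero cosine transform. Therefore
$$\langle p_s',w\rangle=0\ \text{ for all }s\quad\Longrightarrow\quad w\in V, \tag{3.3}$$
which proves the rest of (ii).

(iii) Put $\bar b=b-\alpha(b)u_*'$. Then $\bar b\perp u_*'$ and $\bar b\notin V$. Since $\alpha(a_s)=0$, the value of (2.6) at $u_*$ is $2\langle p_s',\bar b\rangle/\|u_*'\|^2$. By (3.3) it is nonzero for some $s$. Small rectangles then have nonzero drift, even if $u_*$ is at a corner of the parameter set. Theorem 1(i) applies.

(iv) If $f_*$ is symmetric about $c$, then $V$ consists of all functions symmetric about $c$, and the class is convex.

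Conversely, suppose that the class is convex. Take nonnegative $u,w\in V\cap H^1$. Put $q=u^2+w^2$ and $z=w^2/q$, with $z=0$ where $q=0$. Convexity gives $q^{1/2}(1+\varepsilon z)^{1/2}\in V$ for $|\varepsilon|<1$. Expanding in $\varepsilon$ shows that $q^{1/2}z^j\in V$ for every $j\ge0$. By Weierstrass' theorem,
$$|u-w|=q^{1/2}\,|(1-z)^{1/2}-z^{1/2}|\in V.$$
The differences $u-w$ are dense in $V$ by (ii), so $V$ is closed under taking positive parts. The orthogonal projection $\Pi$ on $V$ therefore preserves nonnegativity, since $(\Pi a)_+$ is at least as close as $\Pi a$ to any $a\ge0$.

The operator $U=2\Pi-1$ sends $\hat a$ to $\zeta^2\overline{\hat a}$. Hence $U\tau_t=\tau_{-t}U$. For $a,b\ge0$,
$$\langle Ua,b\rangle=\langle U\tau_ta,\tau_{-t}b\rangle\ge-\langle\tau_ta,\tau_{-t}b\rangle\to0\qquad(t\to\infty).$$
Since $\overline{\hat a}$ is the transform of $a(-x)$, the Fourier multiplier $\zeta^2$ preserves nonnegativity. Such a multiplier is the transform of a finite positive measure. As $|\zeta^2|=1$, this measure is a unit point mass, say at $2c$. Then $e^{ic\xi}\hat u_*$ is real, so $f_*$ is symmetric about $c$. ∎

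REMARK. There are other aligned classes. Let $\varsigma$ be a continuous decreasing involution of the line. The members of $\mathscr F$ with $f\circ\varsigma=f$ form a convex class. It is aligned, because the substitution $x\mapsto\varsigma(x)$ changes the sign of $\int w\,du$. Two-piece densities with a fixed ratio of scales are of this kind; compare Jones and Anaya-Izquierdo (2011).

**4. Simultaneously minimax functionals.** The derivative (1.1) is not a continuous function of $u$ in the Hellinger metric. The construction below deals with this by smoothing less and less as the model is approached.

THEOREM 4. *Suppose that $\mathscr S$ is aligned and satisfies* (C). *Then*

(i) *$\theta$ extends to a location functional that is minimax robust at every member of $\mathscr M$.*

(ii) *If $\mathscr S$ is a phase class, this functional can be chosen differentiable at every density.*

PROOF. (i) We first show that, for $u\in\mathscr M$ and $w\to u$ within $\mathscr M$,
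$$\theta(w)=\theta(u)+\langle\rho_u,w-u\rangle+o(\|w-u\|). \tag{4.1}$$
Put $t=\theta(w)-\theta(u)$, which tends to zero by (C). Alignment makes $\tau_tu'$ orthogonal to both $w$ and $\tau_tu$. Hence
$$\langle\tau_tu',w-u\rangle=\langle\tau_tu',\tau_tu-u\rangle=-t\,[\|u'\|^2+o(1)].$$
Since $\tau_tu'\to u'$, this is (4.1).

Set $T=\theta$ on $\mathscr M$. Elsewhere, define $T$ as follows at one root $v$ in each translation orbit, and extend by equivariance. Let $d$ be the distance from $v$ to $\mathscr M$.

If $d=0$, let $T(v)$ be a finite limit point of $\theta(w)$ as $w\to v$ in $\mathscr M$, or zero if there is none. If $d>0$, choose $w\in\mathscr M$ with $\|v-w\|\le2d$. Let $P_K$ remove the frequencies outside $[-K,K]$, and put
$$K=d^{-1/2},\qquad y=(P_Kv)',\qquad\rho=-y/\|y\|^2,\qquad T(v)=\theta(w)+\langle\rho,v-w\rangle,$$
with $\rho=0$ if $y=0$.

Fix $u\in\mathscr M$ and let $\delta=\|v-u\|\to0$. When $d=0$, the required expansion follows by passing to the limit in (4.1). When $d>0$, we have $d\le\delta$ and $\|w-u\|\le3\delta$, so (4.1) gives
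$$|T(v)-\theta(u)-\langle\rho_u,v-u\rangle|\le2d\,\|\rho-\rho_u\|+o(\delta). \tag{4.2}$$
Since $K\to\infty$, we have $\liminf\|y\|\ge\|(P_{K_0}u)'\|$ for each fixed $K_0$. Thus $\rho$ stays bounded, and (4.2) is $o(\delta)$ when $d\le\delta^{3/2}$. When $d>\delta^{3/2}$,
$$\|y-u'\|\le K\delta+\|P_Ku'-u'\|\le\delta^{1/4}+o(1).$$
Then $\rho\to\rho_u$, and (4.2) is again $o(\delta)$.

(ii) Carry out the same construction with $\mathscr M$ replaced by the set $\Sigma$ of translates of all roots in $V$, including those of infinite information. The argument following (3.2) shows that $\Sigma$ is closed and that $\theta$ is well defined and continuous on it. At points of finite information the proof above is unchanged.

Let $u\in\Sigma$ have infinite information, and put $a=P_{K_0}u$. The operator $P_{K_0}$ preserves $V$. So for $w\in\Sigma$ and $t$ as above, $\tau_ta'\perp w$, and
$$\langle\tau_ta',w-u\rangle=-\langle\tau_ta',a\rangle=-t\,[\|a'\|^2+o(1)].$$
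Thus $\limsup|t|/\|w-u\|\le1/\|a'\|$, which tends to zero as $K_0\to\infty$. Hence (4.1) holds with $\rho_u=0$. In (4.2) we now have $\|y\|\to\infty$, so $\rho\to0$. Therefore $T$ is differentiable at every point of $\Sigma$.

It remains to smooth $T$ off $\Sigma$. Let $T_0$ be the $M$-functional with score $\arctan$, which is differentiable everywhere by Theorem 4 of Beran (1977). Put $v^\circ=\tau_{-T_0(v)}v$. For $b\in H^1$, the map
$$v\mapsto\langle b,v^\circ\rangle=\langle\tau_{T_0(v)}b,v\rangle$$
is translation invariant and differentiable everywhere.

Write $d(\cdot)$ for distance to $\Sigma$. Each root $z\notin\Sigma$ with $T_0(z)=0$ lies in an open ball of radius $d(z)^2/8$ about a unit vector in $H^1$. Countably many of these balls cover all such roots. Denote the corresponding roots by $z_i$. On the unit sphere the balls have the form $\{\langle b_i,\cdot\rangle>c_i\}$.

Let $\chi$ be smooth, zero on $(-\infty,0]$ and positive elsewhere. Put
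$$\phi_i(v)=\chi(\langle b_i,v^\circ\rangle-c_i),\qquad\psi_i=\phi_i\prod_{j<i}\chi(i^{-1}-\phi_j).$$
Off $\Sigma$, the $\psi_i$ are locally finite and have positive sum. Replace $T$ there by
$$T_0(v)+\sum_i\psi_i(v)T(z_i)\Big/\sum_i\psi_i(v),$$
which is equivariant and differentiable.

If $\psi_i(v)>0$, then $\|v^\circ-z_i\|\le d(z_i)^2/4\le d(z_i)/2$, and hence $\|v^\circ-z_i\|\le d(v)^2$. The new value at $v$ is thus an average of old values at points within $d(v)^2$ of $v$. The expansions at points of $\Sigma$ are therefore preserved. ∎

**5. Adaptive location estimators.** Alignment supplies equations $\langle\tau_\theta\rho,g^{1/2}\rangle=0$ that hold whatever the shape. They are not linear in the data density $g$, so a preliminary estimate of its root is needed.

Call a function *rapidly decreasing* if its product with every polynomial is bounded. Call $f\in\mathscr F$ *tempered* if it is everywhere positive and, for some $N\ge0$,
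$$\int(f'/f)^2(1+|x|)^{-N}dx<\infty. \tag{5.1}$$
The exponent may depend on $f$ and need not be known. For positive $f\in\mathscr F$, condition (5.1) concerns only the tails.

LEMMA 2. *Let $W$ be rapidly decreasing, with $e^{-|x|}\le W\le1$. There is a positive estimator $\tilde v$, based on $m$ observations and satisfying $\int W\tilde v<\infty$, with the following property. For every tempered density $g=v^2$, with probability tending to one,*
$$m^{1/2}\int W(\tilde v-v)^2/\tilde v+\Big[\int W^2(v/\tilde v-1)^2\Big]^{1/2}\le1/\log m. \tag{5.2}$$

PROOF. Put $q=\log m$. Let $M(\cdot)$ count the observations in a set, and let $W_j$ be the supremum of $W$ on $[j,j+1)$. Divide $[j,j+1)$ into $\lceil1/W_j\rceil$ equal cells $B$. Divide each $B$ into $k=\lceil(M(B)+q)^{1/3}\rceil$ equal intervals $J$, and set
$$\tilde v=[(M(J)+q)/(m|J|)]^{1/2}\quad\text{on }J.$$
All but finitely many cells are empty and $\sum W_j^{1/2}<\infty$, so $\int W\tilde v<\infty$.

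Let $G$ be the law with density $g$. Constants below may depend on $g$ and $W$. With probability tending to one, every interval $J$ of the line satisfies
$$|M(J)^{1/2}-[mG(J)]^{1/2}|\le Cq^{1/2}. \tag{5.3}$$
This follows from Bernstein's inequality for the $O(m^2)$ intervals with ends at the quantiles of order $i/m$, together with monotonicity. We work on this event.

By (5.1), $|B|\int_B(g'/g)^2\le C$ for every cell. Thus $\log g$ has uniformly bounded oscillation on the cells, and $\int_Bv'^2\le CG(B)/|B|^2$. Put $\lambda=mG(B)+q$. By (5.3), $k$ is of exact order $\lambda^{1/3}$, and $\tilde v^2\ge\lambda/(Cm|B|)$ on $B$.

The function $v$ takes the value $[G(J)/|J|]^{1/2}$ somewhere in $J$. Comparing both $v$ and $\tilde v$ with this value gives
$$\int_B(\tilde v-v)^2\le C\Big[(|B|/k)^2\int_Bv'^2+kq/m\Big]\le Cq\lambda^{1/3}/m.$$
Consequently
$$m^{1/2}\int_B(\tilde v-v)^2/\tilde v\le Cq\lambda^{-1/6}|B|^{1/2},\qquad\int_B(v/\tilde v-1)^2\le Cq\lambda^{-2/3}|B|.$$

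Condition (5.1) also gives $|\log g(x)|\le C(1+|x|)^{(N+1)/2}$. So, for large $m$, every cell with $|j|\le q^{1/(N+2)}$ has $\lambda\ge m^{1/2}$. In the other cells $\lambda\ge1$. After summation, the first term of (5.2) and the square of the second are each at most
$$Cq\Big[m^{-1/12}+\sum_{|j|>q^{1/(N+2)}}W_j^{1/2}\Big]=o(q^{-2}).\qquad∎$$

THEOREM 5. *Suppose*

(i) *$\mathscr S$ satisfies* (C).

(ii) *Every member of $\mathscr S$ is tempered.*

(iii) *There are rapidly decreasing functions $\rho_1,\rho_2,\dots$, orthogonal to every root in $\mathscr S$, whose closed span contains the derivative of every root in $\mathscr S$.*

*Then there is a translation equivariant estimator $\hat\theta_n$ such that, under every $\tau_\theta f\in\mathscr M$,*
$$n^{1/2}(\hat\theta_n-\theta)=-I(f)^{-1}n^{-1/2}\sum_{i=1}^n(f'/f)(X_i-\theta)+o_p(1). \tag{5.4}$$
*The class is aligned. If $T$ is a functional as in Theorem 4, then $n^{1/2}[\hat\theta_n-T(g_n)]$ has limit law $N(0,1/I(f))$ under every sequence of densities $g_n$, in the model or not, for which $n^{1/2}(g_n^{1/2}-\tau_\theta f^{1/2})$ converges in $L_2$. In particular, $\hat\theta_n$ is adaptive.*

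PROOF. Alignment is immediate from (iii). We may take the $\rho_k$ orthonormal, appending zeros if their span is finite-dimensional.

There are a function $W$ as in Lemma 2 and constants $C_K$ such that $|\tau_t\rho_k|\le C_KW$ whenever $k\le K$ and $|t|\le K$. Indeed, let $F_K$ be the least even majorant of these functions that is nonincreasing in $|x|$. Take $W$ to be the larger of $e^{-|x|}$ and
$$\sum_{K\ge1}2^{-K}F_K(x)\Big/\Big[1+\sup_y(1+|y|)^KF_K(y)\Big].$$
Let $\mu_K(\delta)$ be the supremum of $\|\tau_t\rho_k-\rho_k\|$ over $k\le K$ and $|t|\le\delta$. Choose $K=K_n\to\infty$ so slowly that $K=O(\log n)$ and
$$K^{20}\,[C_K/\log n+\mu_K(n^{-1/4})]\to0. \tag{5.5}$$
These choices do not depend on $f$ or $\theta$.

*Estimating functions.* Write $u=f^{1/2}$ and $v=\tau_\theta u$. Put
$$\Lambda_k(t)=\langle\tau_t\rho_k,v\rangle,\qquad b_k=\langle\rho_k,u'\rangle.$$
By (iii), $\Lambda_k(\theta)=0$ and $\sum b_k^2=\|u'\|^2$. Since $\Lambda_k'(t)=\langle\tau_{t-\theta}\rho_k,u'\rangle$,
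$$|\Lambda_k(t)-b_k(t-\theta)|\le\|u'\|\,|t-\theta|\,\mu_k(|t-\theta|). \tag{5.6}$$

Split the sample into halves. Compute $\tilde v$ from one half. With the other, of size $m$, form
$$\frac12\int(\tau_t\rho_k)\,\tilde v+\frac1{2m}\sum_i\frac{\rho_k(X_i-t)}{\tilde v(X_i)}. \tag{5.7}$$
Exchange the halves, and let $\hat\Lambda_k(t)$ be the average of the two results, weighted by the sizes $m$.

Given $\tilde v$, the mean of (5.7) is
$$\Lambda_k(t)+\frac12\int(\tau_t\rho_k)(\tilde v-v)^2/\tilde v.$$
Replacing $\tilde v$ by $v$ in the centred sum makes an error whose conditional variance is at most $(4m)^{-1}\int(\tau_t\rho_k)^2(v/\tilde v-1)^2$.

Let $\mathscr E$ be the event that both preliminary estimates satisfy (5.2), and put
$$Z_k(t)=\frac1{2n}\sum_{i=1}^n\Big[\frac{\rho_k(X_i-t)}{v(X_i)}-\Lambda_k(t)\Big].$$
Conditioning on each half in turn, we obtain, for $k\le K$ and $|t|\le K$,
$$nE\{[\hat\Lambda_k(t)-\Lambda_k(t)-Z_k(t)]^2;\ \mathscr E\}\le C(C_K/\log n)^2. \tag{5.8}$$
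Also
$$nEZ_k(t)^2\le1,\qquad nE[Z_k(t)-Z_k(\theta)]^2\le\mu_K(|t-\theta|)^2. \tag{5.9}$$
Let $\hat\Lambda$, $Z$ and $b$ denote the vectors of the first $K$ components.

*Preliminary estimate.* Take a Hellinger consistent density estimator, such as a kernel estimator. From a fixed countable dense subset of $\mathscr M$, select the first member whose distance from it is within $1/n$ of the infimum. By (C), the centre $\bar\theta$ of that member is consistent.

Let $\tilde\theta$ be a point nearest to $\bar\theta$ among the integer multiples $t$ of $n^{-1/2}$ that satisfy
$$|\hat\Lambda(t)|\le Kn^{-1/2}. \tag{5.10}$$
At the grid point nearest to $\theta$, Bessel's inequality gives $\sum_k\Lambda_k(t)^2=O(1/n)$. By (5.8), (5.9) and Markov's inequality, that point satisfies (5.10) with probability tending to one. Hence $\tilde\theta$ exists with probability tending to one and is consistent.

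Fix $k$ with $b_k\ne0$. On a fixed neighbourhood of $\theta$, we have $|\Lambda_k(t)|\ge|b_k||t-\theta|/2$. Consider a grid point in this neighbourhood with $|t-\theta|>K^2n^{-1/2}$. By Chebyshev's inequality, the probability that $\mathscr E$ occurs and this point satisfies (5.10) is at most $C/[n(t-\theta)^2]$. These bounds sum to $O(K^{-2})$. Thus
$$P\{|\tilde\theta-\theta|\le K^2n^{-1/2}\}\to1.$$

*One-step correction.* There are $O(K^2)$ grid points within $(K^2+1)n^{-1/2}$ of $\theta$. By (5.5), (5.6), (5.8) and (5.9), uniformly over these points,
$$n^{1/2}|\hat\Lambda(t)-b(t-\theta)-Z(\theta)|=o_p(K^{-10}). \tag{5.11}$$
Define
$$\hat b=n^{1/2}[\hat\Lambda(\tilde\theta+n^{-1/2})-\hat\Lambda(\tilde\theta)],\qquad\hat\theta_n=\tilde\theta-\hat b\cdot\hat\Lambda(\tilde\theta)/|\hat b|^2,$$
and put $\hat\theta_n=\bar\theta$ when this is undefined. By (5.11), $|\hat b-b|=o_p(K^{-10})$, while $|b|\to\|u'\|>0$. Using (5.10) and (5.11) at $\tilde\theta$, we find
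$$n^{1/2}(\hat\theta_n-\theta)=-n^{1/2}\,b\cdot Z(\theta)/|b|^2+o_p(1).$$
Since $\sum_{k\le K}b_k\rho_k\to u'$ in $L_2$, the right side equals
$$-\frac1{2\|u'\|^2}\,n^{-1/2}\sum_{i=1}^n(u'/u)(X_i-\theta)+o_p(1).$$
This is (5.4).

For equivariance, apply the procedure to $X_2-X_1,\dots,X_n-X_1$ and add $X_1$. Conditioning on $X_1$ shows that (5.4) persists.

Finally, let $n^{1/2}(g_n^{1/2}-v)\to\beta$. Since $v>0$, these alternatives are contiguous. By (5.4) and Le Cam's third lemma, $n^{1/2}(\hat\theta_n-\theta)$ has limit law $N(\langle\rho_v,\beta\rangle,1/I(f))$ under $g_n$, with $\rho_v$ as in (1.1). Differentiability gives $n^{1/2}[T(g_n)-\theta]\to\langle\rho_v,\beta\rangle$, and the last assertion follows. ∎

COROLLARY 1. *Let $\mathscr S$ be convex or root-convex and satisfy* (C). *Suppose that each member is positive, has moments of all orders, and has score $f'/f$ bounded in absolute value by a polynomial. Then the following are equivalent.*

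(i) *$\mathscr S$ is aligned.*

(ii) *$\theta$ extends to a location functional minimax robust at every member.*

(iii) *$\theta$ has an adaptive estimator.*

PROOF. In view of Theorems 2 and 4, it suffices to check assumption (iii) of Theorem 5 for an aligned class. The bound $f(x)\le\int_{|y|\ge|x|}|f'(y)|\,dy$ shows that each member is rapidly decreasing. Hence so is $u'=uf'/(2f)$. Take for the $\rho_k$ a countable dense subset of these derivatives. ∎

COROLLARY 2. *Let $f_*\in\mathscr F$, and suppose that its phase $\zeta$ is infinitely differentiable off a closed null set. Then Theorem 5 applies to the tempered members of $\mathscr S(f_*)$. The condition on $\zeta$ holds, and $\hat u_*\ne0$ almost everywhere, if $\int e^{c|x|}f_*(x)\,dx<\infty$ for some $c>0$.*

PROOF. Consider the functions with Fourier transform $i\zeta\chi$, where $\chi$ is real, odd, smooth and compactly supported in the set where $\zeta$ is smooth. They are rapidly decreasing and are dense in $V^\perp$, which contains every $u'$. A countable dense subset supplies the $\rho_k$. Under the exponential moment condition, $\hat u_*$ is analytic and has only isolated zeros. ∎

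REMARKS. Corollary 2 imposes no moment condition on the unknown member of the class. It does require positivity and (5.1), which Stone's theorem for symmetric densities does not. We have not determined how far these two assumptions can be weakened. The convergence in Theorem 5 is not claimed to be uniform over the class.

EXAMPLE. Let $f_*(x)=2\varphi(x)\Phi(\gamma x)$ be a skew-normal density with known $\gamma\ne0$. It has an exponential moment and a score of linear growth. Its phase class contains every density of the form
$$f(x)\propto\Big\{\sum_{j=1}^rc_j\,[f_*^{1/2}(x-s_j)+f_*^{1/2}(x+s_j)]\Big\}^2,\qquad c_j>0.$$
All of these are tempered, and none is symmetric. By Corollary 2, one estimator has limit variance $1/I(f)$ at each of them, without knowledge of $r$, the $c_j$ or the $s_j$. By Theorem 4, it estimates a functional that is differentiable at every density and minimax robust at each of them. By Theorem 3, the phase class is not convex and is contained in no larger aligned class.
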